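\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}

\title{Global convergence and superpolynomial convergence times of random-order best responses in public good games on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a public good game on a network, with linear best responses and externality factor $\delta$, let the agents best respond one at a time in random order. Misiak and Dziubi\'nski determined which non-degenerate equilibria are stable under this dynamics and bounded the local rate of convergence. We make their theorem global. From any starting profile, for all but countably many $\delta$ and on every graph, the dynamics almost surely converges to a stable equilibrium. For fixed rational $\delta$ and bounded degree, accuracy $\epsilon$ is reached in $2^{O(n)}\log(2/\epsilon)$ rounds in expectation, where $n$ is the number of agents.

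Our main result is that the local rate does not control the total time. For every fixed $\delta\in(0,1/2)$ we construct graphs of bounded degree with a unique equilibrium, whose local rate per round is bounded below by a constant. From a suitable starting profile, with high probability, the dynamics stays at a constant distance from this equilibrium for $2^{\Omega(\sqrt n)}$ rounds and changes its active set $2^{\Omega(\sqrt n)}$ times.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
When the effort of an agent also benefits her neighbors, she has a reason to do less whenever they do more. Farmers who learn from each other's trials and households that pay for street lighting face this incentive. Network games with linear best responses \cite{BK,BKD} are the standard model of it.

These games have a potential, so individual adjustments cannot cycle. This leaves two questions about equilibrium as a prediction. Do agents who start far from equilibrium end up at a stable one? If so, how long does it take? We answer the first question for almost every externality factor and give upper and lower bounds for the second.

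\subsection{Related literature}
Bramoull\'e, Kranton and D'Amours \cite{BKD} related uniqueness of equilibria, and their stability in continuous time, to lowest eigenvalues. The continuous-time dynamics was studied further in \cite{BF}. In discrete time, Bayer et al.\ \cite{BHPT} proved convergence to some equilibrium when there are finitely many equilibria and the gaps between the moves of each agent are bounded; see also \cite{BKS}.

The closest work is that of Misiak and Dziubi\'nski \cite{MD}. Their main theorem, recalled below as Theorem~\ref{th:md}, describes the random-order dynamics near an equilibrium whose inactive agents are strictly inactive. They also identified \emph{reshuffles}, in which the dynamics almost settles before an inactive agent enters and sends it elsewhere. For $\delta$ between the inverse golden ratio and $1$, they chained reshuffles to obtain a lower bound, linear in the number of agents, on the time of the last change of the active set \cite[Appendix~E]{MD}.

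The dynamics is also a random coordinate method for a nonconvex quadratic program. Patrascu and Necoara \cite{PN} showed that accumulation points of such methods are stationary, with a rate that is polynomial in $n$ and $1/\epsilon$ in our setting. Deriving geometric convergence from an error bound and finitely many critical values is a method of Luo and Tseng \cite{LT}, and our upper bounds follow it. Almost sure avoidance of saddle points is known for unconstrained problems, with random step sizes \cite{CLLu} or with a small fixed step and almost every starting point \cite{CLLi}. Those results do not cover best responses, which are constrained, non-invertible maps with no randomness in the step size.

Exponentially long improvement paths are known for discrete problems with exponentially large weights, such as Max-Cut on graphs of degree four \cite{MT,MS}. We borrow from this literature the idea of a binary counter built on a geometric hierarchy of scales. Finding a stationary point of a general box-constrained quadratic program is CLS-complete \cite{FGHS}. These constructions choose their coefficients freely. In our model all agents are identical and all links have the same fixed weight.

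\subsection{Our contribution}
Theorem~\ref{th:global} removes the two restrictions of Theorem~\ref{th:md}. It characterizes stability without assuming strict inactivity. It also shows that from every starting profile, for all but countably many $\delta$, the limit is almost surely stable, so that the local rate eventually applies. Theorem~\ref{th:upper} adds non-asymptotic bounds on the total time, for all but finitely many $\delta$ and for all rational $\delta$. They are logarithmic in $1/\epsilon$ but grow at least exponentially in $n$.

Theorem~\ref{th:lower}, the main result, shows that for no $\delta\in(0,1/2)$ is there a bound polynomial in $n$ and $\log(1/\epsilon)$ that holds for all starting profiles. This is so even if the degrees are bounded, the equilibrium is unique and far from its stability threshold, and only one agent initially wishes to move. The delay comes from $2^{\Omega(\sqrt n)}$ reshuffles that use the same agents again and again.

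Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:summary} discusses what remains open. The appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{The model}
The agents $N=\{1,\dots,n\}$, $n\ge2$, are the vertices of a simple graph with adjacency matrix $G$ and maximum degree $D$. The externality factor is $\delta\in[0,1]$. At a profile $x\in[0,1]^N$ the best response of agent $i$ is
\[ f_i(x)=\bigl(1-\delta(Gx)_i\bigr)^+ , \]
and an \emph{equilibrium} is a fixed point of $f$. Agent $i$ is \emph{active} if $x_i>0$. An inactive agent is \emph{strictly inactive} if $\delta(Gx)_i>1$.

Put $B=I+\delta G$ and $\Lambda=1+\delta D$, so that $\|B\|\le\Lambda$. Unmarked norms are Euclidean, and $G_S$, $B_S$ are the principal submatrices on $S\subseteq N$. A best response maximizes the potential \cite{BKD}
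\[ V(x)=\one^\top x-\tfrac12x^\top Bx \]
in the agent's own coordinate. In particular, every maximizer of $V$ on $[0,1]^N$ is an equilibrium.

\subsection{Best-response dynamics and stability}
In step $t=1,2,\dots$ one agent is selected, uniformly and independently of the past. The profile $x(t)$ is $x(t-1)$ with her activity replaced by her best response. A \emph{round} consists of $n$ steps.

Following \cite{MD}, an equilibrium $x^*$ is \emph{stable} if for every $\epsilon>0$, from every start sufficiently close to $x^*$, the dynamics almost surely stays within $\epsilon$ of $x^*$ and converges to it. Let
\[ \rho_S=1-\frac{1+\delta\lambda_{\min}(G_S)}{n}. \]

\begin{thm}[{\cite[Theorem~3]{MD}}]\label{th:md}
Let $x^*$ be an equilibrium with active set $S$ whose inactive agents are strictly inactive. It is stable if and only if $B_S$ is positive definite. In that case $\rho_S^{-t}\|x(t)-x^*\|^2$ is almost surely bounded whenever $x(0)$ is sufficiently close to $x^*$.
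\end{thm}

The statement in \cite{MD} applies the factor $\rho_S^{-t}$ to the distance itself. The supermartingale in its proof controls the squared distance, and only that form is used or claimed here.

\subsection{The criterion for convergence}
Let $d(x)=\|f(x)-x\|_\infty$. As in \cite{MD}, the \emph{time to convergence} $T_\epsilon$ is the number of rounds until $d(x(t))<\epsilon$ for the first time. A reshuffle can make $d$ large again, so our upper bounds concern the larger quantity
\[ \overline T_\epsilon=\tfrac1n\,\#\{t\ge0:\ d(x(t))\ge\epsilon\},\qquad 0<\epsilon\le1 . \]

\section{Analysis}\label{sec:analysis}
\subsection{General graphs}
We first determine where the dynamics goes.

\begin{thm}\label{th:global}
Let $G$ be any graph and $\delta\in[0,1]$.
\begin{enumerate}
\item From every $x(0)$, the dynamics almost surely converges to an equilibrium $x^*$ at a geometric rate.
\item An equilibrium is stable if and only if it is a strict local maximizer of $V$ on $[0,1]^N$.
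\item Suppose that $\delta$ is transcendental over the field generated by the coordinates of $x(0)$. Then almost surely $x^*$ is stable, the active set of $x(t)$ eventually equals the active set $S$ of $x^*$, and $\rho_S^{-t}\|x(t)-x^*\|^2$ is bounded.
\end{enumerate}
\end{thm}

For a given $x(0)$, part 3 excludes countably many $\delta$. For $x(0)=0$ it covers every transcendental $\delta$. Some exception is needed, since $x(0)$ may itself be an unstable equilibrium.

Next we bound the total time, including all reshuffles. Let $\gamma$ be the smallest absolute value of an eigenvalue of any $B_S$ with $S\neq\emptyset$. For a given graph, $\gamma>0$ for all but finitely many $\delta$.

\begin{thm}\label{th:upper}
Let $G$ and $x(0)$ be arbitrary. If $\gamma>0$, then
\[ \E\,\overline T_\epsilon\le 28\cdot2^n\Lambda^2\gamma^{-1}\ln(n/\epsilon). \]
If $\delta$ is rational with denominator $q$, then, whether or not $\gamma>0$,
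\[ \E\,\overline T_\epsilon\le 8n^3\,2^n\Lambda^2(q\Lambda)^{2n}\ln(n/\epsilon). \]
\end{thm}

\subsection{Graphs with superpolynomially many reshuffles}
The factor $2^n$ counts the possible active sets. One might hope that only a few of them matter along a trajectory. The next theorem shows otherwise.

\begin{thm}\label{th:lower}
For every $\delta\in(0,1/2)$ there are constants $c,C>0$ such that, for every sufficiently large integer $K$, there is a graph with $n\le CK^2$ agents and maximum degree at most $C$ that has the following properties.
\begin{enumerate}
\item The game has a unique equilibrium $x^*$. It is stable, its inactive agents are strictly inactive, and its active set $S$ satisfies $1+\delta\lambda_{\min}(G_S)\ge1-2\delta$.
\item There is a profile $x(0)$, at which all agents but one play best responses, from which the following holds with probability at least $1-2^{-K}$. Throughout the first $2^K$ rounds,
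\[ \|x(t)-x^*\|_\infty\ge c,\qquad d(x(t))\ge2^{-CK}, \]
and the active set differs from $S$. Moreover, some agent switches between activity and inactivity at least $2^{K-2}$ times along the trajectory.
\end{enumerate}
\end{thm}

For $\epsilon=2^{-CK}$ these graphs have $O(\log^2(1/\epsilon))$ agents, and $T_\epsilon\ge\epsilon^{-1/C}$ with high probability. Theorems~\ref{th:upper} and~\ref{th:lower} together give the following.

\begin{cor}\label{cor}
Fix a rational $\delta\in(0,1/2)$ and a sufficiently large degree bound. The worst case of $\E\,T_{2^{-n}}$, over graphs with at most $n$ agents and over starting profiles, lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$.
\end{cor}

The construction has three parts. First, a chain of cliques can supply an agent with almost exactly the activity she needs, leaving her a tiny prescribed demand. This gives agents of exponentially different scales in an unweighted graph. Second, these agents are wired into a binary counter. Each digit is stored in a group of agents that is almost in equilibrium and reshuffles when a much smaller agent withdraws. The reshuffle resets all lower digits. Third, a reset group must relax before it can be used again. Two chains of small reshuffles serve as timers, and one of them delays the counter while the other is restored.

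\subsection{Large externality factors}
The counter passes close to $2^{\Omega(\sqrt n)}$ profiles of different potentials, each a stable equilibrium of the game restricted to its own active set. Such a profile with active set $S$ has potential $\frac12\one^\top B_S^{-1}\one$. On graphs of bounded degree this mechanism is unavailable above $1/2$.

\begin{prop}\label{pr:large}
Fix $\delta\in(1/2,1]$ and a degree bound. There is a constant $C$ such that $\frac12\one^\top B_S^{-1}\one$ takes at most $n^C$ values as $S$ ranges over the sets with $B_S$ positive definite. From any start, the expected number of steps at which $d(x(t))\ge\epsilon$ and $\{i:f_i(x(t))>0\}$ is such a set is at most $n^C\ln(2/\epsilon)$.
\end{prop}

\section{Summary of the results and discussion}\label{sec:summary}
For almost every externality factor, the stable equilibria of \cite{MD} are the only long-run outcomes, and the local rate bounds the final approach. For $\delta<1/2$, however, neither this rate nor uniqueness of the equilibrium gives a polynomial bound on the time before the final approach begins.

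Three questions remain open. Corollary~\ref{cor} leaves a gap between $\sqrt n$ and $n$ in the exponent. The lower bound uses a chosen starting profile, and we do not prove it for $x(0)=0$. Finally, Proposition~\ref{pr:large} does not control the time spent with unstable active sets, so we do not know whether the total time is polynomial in $n$ and $\log(1/\epsilon)$ for $\delta\ge1/2$.

\appendix
\section{Proofs for general graphs}
Write $u=\one-Bx$ for the gradient of $V$ and $r=f(x)-x$ for the residual, so that $r_i=\max(u_i,-x_i)$. A move of agent $i$ raises $V$ by $g_i=u_ir_i-r_i^2/2$. For both possible values of $r_i$ we have
\begin{equation}\label{eq:gain}
r_i^2\le u_ir_i\le2g_i .
\end{equation}
Let $g=\sum_ig_i$. The expected gain in one step is $g/n$. The values of $V$ on $[0,1]^N$ lie in $[-n(n-1)/2,\,n/2]$. We write $V(t)=V(x(t))$, and $\one_i$ for the $i$th unit vector.

\subsection{Upper bounds}
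\begin{lemma}\label{lem:levels}
There are numbers $c_S$, $S\subseteq N$, and $\kappa\ge1$ such that, for every $x$,
\[ |V(x)-c_S|\le\kappa\, g(x),\qquad\text{where } S=\{i:f_i(x)>0\}. \]
If $B_S$ is invertible, then $c_S=\frac12\one^\top B_S^{-1}\one$, and $\kappa=4\Lambda^2\max(1,\|B_S^{-1}\|)$ suffices for this $S$. If $\delta$ has denominator $q$, then $\kappa=n^3\Lambda^2(q\Lambda)^{2n}$ suffices for all $S$.
\end{lemma}
\begin{proof}
Let $r'$ equal $r$ outside $S$ and $0$ on $S$. Then $x'=x+r'$ vanishes outside $S$. By \eqref{eq:gain},
\[ |V(x')-V(x)|=|u^\top r'-\tfrac12r'^\top Br'|\le(2+\Lambda)g . \]
The vector $u'=\one-B_Sx'_S=r_S-\delta(Gr')_S$ satisfies $\|u'\|^2\le\Lambda^2\|r\|^2\le2\Lambda^2g$.

If $\one$ is in the range of $B_S$, put $c_S=\frac12\one^\top B_S^\dagger\one$, where $B_S^\dagger$ is the pseudoinverse and $c_\emptyset=0$. Then $c_S-V(x')=\frac12u'^\top B_S^\dagger u'$, so $\kappa=4\Lambda^2\max(1,\|B_S^\dagger\|)$ works.

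Otherwise choose $w\in\ker B_S$ with $|w^\top\one|\ge1$. Then $|w^\top u'|\ge1$, so $g\ge1/(2\Lambda^2\|w\|^2)$. As $|V|\le n^2/2$, we can take $c_S=0$ and $\kappa=n^2\Lambda^2\|w\|^2$.

In the rational case $qB_S$ is an integer matrix of norm at most $q\Lambda$. The product of its nonzero eigenvalues is a nonzero integer, so $\|B_S^\dagger\|\le(q\Lambda)^n$. By Cramer's rule its kernel has an integer basis with entries at most $(q\Lambda)^n$ in absolute value, and $w$ can be taken from this basis.
\end{proof}

\begin{lemma}\label{lem:occ}
Fix $c\in\mathbb R$ and $\kappa\ge1$. The expected number of times $t$ with $d(x(t))\ge\epsilon$ and $|V(t)-c|\le\kappa g(x(t))$ is at most $4(\kappa+3)n\ln(n/\epsilon)$.
\end{lemma}
\begin{proof}
Let $\Phi$ be an antiderivative of $s\mapsto1/(|s-c|+\epsilon^2)$. The sequence $\Phi(V(t))$ is nondecreasing, with total increase at most $2\ln(1+n^2/(4\epsilon^2))\le4\ln(n/\epsilon)$. At a time being counted, $\epsilon^2\le2g$, so $\Phi'\ge1/((\kappa+3)g)$ on $[V,V+g]$. The conditional expected increase in the next step is therefore at least $1/((\kappa+3)n)$. Summing over $t$ gives the claim.
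\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Sum Lemma~\ref{lem:occ} over the at most $2^n$ numbers $c_S$ and divide by $n$. For the first bound use $\kappa=4\Lambda^2/\gamma$, noting that $\gamma\le1$. For the second use the last value of $\kappa$ in Lemma~\ref{lem:levels}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:large}]
A sufficiently long path has lowest eigenvalue below $-1/\delta$. If $B_S$ is positive definite, interlacing excludes this path as an induced subgraph of $G_S$. The components of $G_S$ then have bounded diameter and bounded degree, so they belong to a fixed finite list. Hence $\|B_S^{-1}\|$ is bounded, and $c_S$ is determined by the number of components of each type. This proves the first claim. The second follows from Lemmas~\ref{lem:levels} and~\ref{lem:occ}.
\end{proof}

\subsection{Stability}
\begin{lemma}\label{lem:escape}
Let $H\subseteq N$ induce a connected subgraph, and suppose that $B_H$ is invertible and has a negative eigenvalue. Put $\varphi(e)=e^\top B_He$ and $\Pi_ie=e-(B_He)_i\one_i$ for $i\in H$. There is an $\ell$ such that for every $e\ne0$ some product $\Pi$ of at most $\ell$ of these maps has $\varphi(\Pi e)<0$.
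\end{lemma}
\begin{proof}
We have $\varphi(\Pi_ie)=\varphi(e)-(B_He)_i^2$. Let $\mathcal K$ be the set of $e$ with $\varphi(\Pi e)\ge0$ for all finite products $\Pi$. Starting from $e_0\in\mathcal K$, apply independent uniformly chosen maps $\Pi_i$. Then $\sum_t\E\|B_He_t\|^2\le|H|\varphi(e_0)$, so $\E e_t=(I-B_H/|H|)^te_0\to0$. Thus $\mathcal K$ is orthogonal to the eigenvectors with negative eigenvalues, and its span is a proper subspace.

This span is invariant under every $\Pi_i$. If it contained some $e\ne0$, it would contain $\one_i$ for any $i$ with $(B_He)_i\ne0$. It would then contain $\one_j$ for all neighbors $j$ of $i$, and by connectivity it would be the whole space. Hence $\mathcal K=\{0\}$. The sets $\{e:\varphi(\Pi e)<0\}$ are open cones covering the unit sphere, and a finite subcover gives $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
\emph{Part 1.} Since $V$ is bounded, $\E\sum_tg(x(t))<\infty$, and $g(x(t))\to0$ almost surely. By Lemma~\ref{lem:levels}, $V(t)$ increases to an element of the finite set $\mathcal C=\{c_S\}$.

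Fix $c\in\mathcal C$, and fix $\theta>0$ smaller than half of every gap in $\mathcal C$. From the first time that $V(t)\ge c-\theta$, the variable $X_t=(c-V(t))^+$ satisfies $X_t\le\kappa g$. Hence
\[ \E[X_{t+1}\mid x(t)]=X_t-\frac1n\sum_i\min(g_i,X_t)\le\Bigl(1-\frac1{\kappa n}\Bigr)X_t . \]
By Markov's inequality and the Borel--Cantelli lemma, $X_t$ then decays geometrically. On the event $V(t)\uparrow c$ we have $\|x(t+1)-x(t)\|^2\le2X_t$. So $x(t)$ converges geometrically, and $g=0$ at the limit.

\emph{Part 2.} Let $x^*$ be stable and let $x$ be close to it. The dynamics from $x$ converges to $x^*$, so $V(x)\le V(x^*)$. Equality forces $g(x)=0$, and then $x=x^*$.

Conversely, let $x^*$ be a strict local maximizer. We use the trapping argument of \cite{MD}. For small $\epsilon$, the point $x^*$ is the unique maximizer in the closed ball of radius $2\Lambda\epsilon$ around it, and the only point there with potential in $\mathcal C$. By Lemma~\ref{lem:levels} it is the only equilibrium in that ball. One step multiplies the distance to $x^*$ by at most $\Lambda$. Start so close to $x^*$ that $V(0)$ exceeds all values of $V$ on the shell $\epsilon\le\|x-x^*\|\le2\Lambda\epsilon$. The trajectory can neither enter nor jump over the shell, and by part 1 it converges to $x^*$.

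\emph{Part 3.} As functions of $\delta$, both $\det B_S$ and $1-\delta\sum_{j\in S}G_{ij}(B_S^{-1}\one)_j$ are rational over $\mathbb Q$ and equal $1$ at $\delta=0$. They therefore do not vanish at our $\delta$. So there are finitely many equilibria, and in each of them all inactive agents are strictly inactive. Almost surely every agent is selected infinitely often. Hence, from some time on, the agents inactive in the limit play $0$, and the others have positive activities and positive best responses.

Fix an equilibrium $x^*$ whose active set has a component $H$ with $B_H$ not positive definite. Then $H$ contains an edge. Let $F$ be the field generated by $x(0)$. All coordinates of $x(t)$ lie in $F[\delta]$. If $x^*_H=p(\delta)$ for a vector $p$ of polynomials over $F$, then $(I+sG_H)p(s)=\one$ identically in $s$. This is impossible, because the power series solution $\sum_k(-s)^kG_H^k\one$ has infinitely many nonzero terms. So $e(t)=(x(t)-x^*)_H$ is never zero.

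At each multiple $t$ of $\ell$, with conditional probability at least $n^{-\ell}$, the next selections follow the product that Lemma~\ref{lem:escape} assigns to $e(t)$. Almost surely this happens infinitely often. On the event $x(t)\to x^*$, the vector $e(t)$ eventually evolves by the maps $\Pi_i$. Then $\varphi(e(t))$ eventually becomes negative and never increases again, which contradicts $e(t)\to0$. This event thus has probability zero.

So the limit almost surely has $B_S$ positive definite, and it is stable by Theorem~\ref{th:md}. For the rate we use the supermartingale of \cite{MD}. For each such equilibrium and each fixed time, run the linear error recursion on $S$ from that time on. Along it $\rho_S^{-t}e^\top B_Se$ is a nonnegative supermartingale, since $\|B_Se\|^2\ge\lambda_{\min}(B_S)\,e^\top B_Se$. All these countably many supermartingales are almost surely bounded, and the true error eventually agrees with one of the recursions.
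\end{proof}

\section{The graph with superpolynomially many reshuffles}
This appendix proves Theorem~\ref{th:lower}. Fix $\delta\in(0,1/2)$ and put $\mu=1-2\delta$. The letters $c,C$ denote positive constants that depend only on $\delta$ and may change from line to line. Asymptotic notation refers to $K\to\infty$.

\subsection{Cells}
\begin{lemma}\label{lem:cell}
There are constants $a_0,b>0$ with the following property. For every $a\in[0,a_0]$ and $\xi\in(0,1/2)$ there is a graph $H$ of maximum degree at most $C$, with at most $C\log(1/\xi)$ vertices and a distinguished vertex $o$, such that:
\begin{enumerate}
\item $I+\delta H\succeq\mu I$;
\item there is a profile $\bar x$ with $\bar x_o=0$ in which every other agent plays a best response that is at least $b$;
\item the number $1-\delta(H\bar x)_o$ is within $\xi$ of $a$.
\end{enumerate}
\end{lemma}
We call $H$ a \emph{cell}, $o$ its \emph{port}, and the number in item 3 its \emph{demand}. The greedy choice in the proof is in the spirit of Shearer's construction of graphs with prescribed spectral radius \cite{Sh}.

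\begin{proof}
Put $\theta=\delta/(1-\delta)<1$ and fix $\nu\in(1,2]$ with $\nu\theta<1$. Fix an integer $p$ with $E:=\delta p\theta/(1-\theta^2)\ge1/(\nu-1)$. Let $H'$ be a clique of large constant size $k'$, whose members play $s'=1/(1+(k'-1)\delta)$. Put $s=\theta s'$, which is as small as we wish, and $a_0=(1-\delta)(\nu-1)s$.

Take further cliques $H_0,\dots,H_\ell$, with $\ell\ge1$. Join consecutive ones by matchings of $p$ edges, with no vertex in two matchings. Let $H_i$ have $k_i$ unmatched vertices and meet $\iota_i\in\{1,2\}$ matchings. Join $o$ to all of $H_0$ and to one vertex of $H'$.

The edges of $H$ split into cliques so that each vertex lies in at most two of them. Thus $H+2I$ is a sum of all-ones blocks and a nonnegative diagonal matrix. This is the classical eigenvalue bound for line graphs, and it gives item 1.

Given numbers $s_0,\dots,s_\ell$, let the unmatched vertices of $H_i$ play $s_i$. Let a vertex of $H_i$ matched to $H_{i'}$ play $(s_i-\theta s_{i'})/(1-\theta^2)$. If positive, these activities are best responses provided that $(1-\delta)s_i+\delta\Sigma_i=1$ for all $i$, where $\Sigma_i$ is the total activity of $H_i$. With $s_{-1}=s_{\ell+1}=0$ this reads
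\begin{equation}\label{eq:chain}
A_is_i-E(s_{i-1}+s_{i+1})=1,\qquad A_i=1-\delta+\delta k_i+\iota_iE/\theta .
\end{equation}
The demand is then $1-\delta\Sigma_0-\delta s'=(1-\delta)(s_0-s)$.

Set $\sigma_{-1}=0$ and $\sigma_0=s+a/(1-\delta)\in[s,\nu s]$. For $i<\ell$ choose the least $k_i\ge0$ for which
\[ \sigma_{i+1}:=(A_i\sigma_i-1)/E-\sigma_{i-1}\ge s . \]
For small $s$ the expression is negative at $k_i=0$, and its increments are $\delta\sigma_i/E\le(\nu-1)s$. So $\sigma_{i+1}\in[s,\nu s]$. Finally choose the least $k_\ell$ with $A_\ell\sigma_\ell-E\sigma_{\ell-1}\ge1$. Then $1/(2s)\le A_i\le2/s$ for all $i$, so the degrees are bounded.

The sequence $\sigma$ solves \eqref{eq:chain}, except for an error of at most $s$ in the last equation. Divide equation $i$ by $A_i$. The off-diagonal part is then tridiagonal with absolute row sums at most $4Es\le1/2$. The Neumann series gives an exact solution with $|s_i-\sigma_i|\le4s^2\,2^{i-\ell}$. For small $s$ all activities are at least $b=(1-\nu\theta)s/2$, and $\ell=\lceil\log_2(1/\xi)\rceil$ gives item 3.
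\end{proof}

Our graph will be a disjoint union of cells with additional edges between ports. Two cells whose ports are adjacent are \emph{linked}. All demands will lie in $(0,\min(a_0,\mu b)]$. Let $\bar x$ be the union of the profiles from Lemma~\ref{lem:cell}. For a cell $v$ we use the following notation.
\begin{itemize}
\item $a_v$ is its demand and $B_v$ is its block of $B$.
\item $w_v=B_v^{-1}\one_o$, and $\beta_v$ is the port entry of $w_v$. Thus $1\le\beta_v\le\|w_v\|\le1/\mu$.
\item $e_v$ and $r_v$ are the restrictions of $x-\bar x$ and $r$ to the cell.
\item $y_v$ is the activity of the port. The \emph{input} is $h_v=\delta\sum y_{v'}$, summed over the cells linked to $v$.
\end{itemize}
The gradient on $v$ is $(a_v-h_v)\one_o-B_ve_v$. So the best response of the port is $(a_v-h_v+O(\|e_v\|))^+$, and
\begin{equation}\label{eq:V}
V(x)=V(\bar x)+\sum_v\bigl(a_vy_v-\tfrac12e_v^\top B_ve_v-\tfrac12h_vy_v\bigr).
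\end{equation}
Every profile satisfies
\begin{equation}\label{eq:err}
\|e_v-(a_v-h_v)^+w_v\|\le C\|r_v\| .
\end{equation}
This is a standard error bound \cite{Pang}. To check it, work inside the cell with the input held at an arbitrary value $h_v\ge0$. The vector $\hat x=\bar x+(a_v-h_v)^+w_v$ is nonnegative, and its gradient $\hat u$ is nonpositive and orthogonal to it. Likewise $x+r\ge0$ and $u-r\le0$ are orthogonal. Hence $(x+r-\hat x)^\top(u-r-\hat u)\ge0$. For $\Delta=x-\hat x$ this says $(\Delta+r)^\top(B_v\Delta+r)\le0$, so $\mu\|\Delta\|\le(1+\|B_v\|)\|r\|$.

\subsection{The counter and the timers}
Fix an integer constant $m$ that is large in terms of $\delta$, and put $\varrho=1/(\delta m)$. The timer length $M$ will be chosen in Section~\ref{sec:dyn}. Until then we assume only that $M\le K^2$, and no constant depends on $M$.

\paragraph{Gates.} The counter consists of cells called \emph{gates}. They form an acyclic directed graph, and each gate is linked to its parents and children.
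\begin{itemize}
\item Level $k\in\{1,\dots,K-1\}$ has two \emph{latches} $L_k^0,L_k^1$. Level $K$ has only the \emph{top latch} $L_K^0$.
\item Each latch has $m$ children, its \emph{guards}. The first guard has one child, the \emph{reader} of the latch.
\item The readers of level $k$ have a common child $X_k^0$, which has a child $X_k^1$.
\item For $k<K$, the latch $L_k^0$ is a child of $X_{k+1}^1$, and $L_k^1$ is a child of $X_{k+1}^0$.
\item $X_1^1$ is the root of a complete binary tree of $O(M+K)$ gates, with at least $M+2K$ gates at even depth and at least $M+2K$ at odd depth.
\end{itemize}

A \emph{state} labels the gates on or off by two rules. A gate with an on parent is off. A gate that is not a latch and has no on parent is on. A latch with no on parent is \emph{enabled} and may have either label.

Let $b_k=1$ if a latch of level $k$ is on, let $b_k=0$ otherwise, and put $b_{K+1}=0$. Then $X_k^i$ is on exactly when $b_k=i$, and $L_k^i$ is enabled exactly when $b_{k+1}=i$. So the states correspond bijectively to the integers $j=\sum_kb_k2^{k-1}$ between $0$ and $j^*=2^K-1$.

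\paragraph{Timers.} The remaining cells are called \emph{small}, and they are either \emph{dominoes} or \emph{pawns}. The dominoes are indexed by two rooted trees, the timers $\mathcal T^0$ and $\mathcal T^1$. Each begins with a path of $M$ dominoes, its \emph{stem}, and the rest is its \emph{crown}. In $\mathcal T^0$ the last stem domino has one child $Q_1$. In $\mathcal T^1$ it has one child $P_0$, and $P_{k-1}$ has the children $P_k$ and $Q_{k+1}$ for $1\le k<K$. Dominoes are not linked to each other. The links of the small cells are as follows.
\begin{itemize}
\item Each domino owns $m$ pawns, which are linked to it and to its children.
\item Each domino of $\mathcal T^i$ is linked to its own gate of the binary tree, one that is on exactly when $b_1\ne i$.
\item For $1\le k<K$, the domino $P_k$ is linked to the second guard of $L_k^1$, and $Q_{k+1}$ to the second guard of $L_k^0$.
\item Each latch of level $k$ has a \emph{holder}, a pawn linked to that latch and to $Q_k$.
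\end{itemize}
The \emph{followers} of a latch are its reader and the domino, if any, linked to its second guard.

\paragraph{Demands.} We choose the cells by Lemma~\ref{lem:cell}, from the top down. The top latch has a demand of constant order, and along every arc of the counter
\begin{equation}\label{eq:ratio}
c\,a_{\rm parent}\le a_{\rm child}\le\varrho\,a_{\rm parent}.
\end{equation}
The guards of a latch $L$ are copies of one cell, with parameters $a_L',\beta_L'$. The latch will have demand just above $\delta m\beta_L'a_L'$. We therefore choose the guards first, so that this number obeys \eqref{eq:ratio} relative to the parent of $L$ with a factor $2$ to spare.

Let $\alpha$ be the least demand of a gate that is not a latch. The counter has depth $O(K)$, so $\alpha\ge2^{-CK}$. All pawns are copies of one cell, with demand $\eta\in[2^{-K}\alpha,2^{1-K}\alpha]$ and parameter $\beta$. Put $W=\delta m\beta\eta$, and give each domino a demand in $[1.4W,1.6W]$. Finally choose the latches with
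\begin{equation}\label{eq:tie}
a_L=\delta m\beta_L'a_L'+\zeta_L,\qquad \delta\eta/4\le\zeta_L\le\delta\eta/2 .
\end{equation}
Then \eqref{eq:ratio} also holds between a latch and its guards.

The resulting graph has bounded degree. It has $O(M+K)$ cells, each with $O(K)$ agents. A gate has at most $m$ children, and $m\varrho^2=1/(\delta^2m)$ is small. So for every gate $v$,
\begin{equation}\label{eq:desc}
\sum_{v'\text{ a proper descendant of }v}a_{v'}^2\le\frac\mu2\,a_v^2 .
\end{equation}

For a state $j$, let $z^j$ be the profile with $e_v=a_vw_v$ at the on gates and $e_v=0$ elsewhere. By \eqref{eq:V}, its potential is $V_j=V(\bar x)+\frac12\sum_{v\text{ on}}\beta_va_v^2$. Passing from $j$ to $j+1$ turns one latch on and otherwise changes only descendants of that latch. So \eqref{eq:desc} gives
\begin{equation}\label{eq:gap}
V_{j+1}-V_j\ge\alpha^2/4 .
\end{equation}
Put $\omega=K^3\eta^2$. Any fixed power of $K$ times $\omega$ is $o(\alpha^2)$.

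A cell is \emph{blocked} in state $j$ if it is a child of an on gate, or a small cell linked to an on gate. Every off gate other than an enabled latch is blocked. So is every domino of the \emph{idle} timer $\mathcal T^{1-b_1}$. If $k$ is the lowest zero digit of $j<j^*$, then the on latches below level $k$ are $L_1^1,\dots,L_{k-2}^1,L_{k-1}^0$. Consequently no domino on the path from the root of the \emph{running} timer $\mathcal T^{b_1}$ to $Q_k$ is blocked.

\subsection{Approximate equilibria}
\begin{lemma}\label{lem:near}
To every profile $x$ one can assign a state $j$, in which every on latch $L$ has $y_L>0$, such that
\[ \|x-z^j\|^2\le C(\|r\|^2+K^2\eta^2),\qquad |V(x)-V_j|\le Cg(x)+\omega/2 . \]
\end{lemma}
\begin{proof}
By \eqref{eq:err}, small cells have $\|e_v\|\le C(\eta+\|r_v\|)$. For a gate $v$, let $h_v'$ be the part of its input that comes from gates. As degrees are bounded, there are numbers $\epsilon_v$ with
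\begin{equation}\label{eq:err2}
\|e_v-(a_v-h_v')^+w_v\|\le\epsilon_v,\qquad \sum_v\epsilon_v^2\le C(\|r\|^2+K^2\eta^2).
\end{equation}
Let $\bar\epsilon_v$ be the largest of these numbers over $v$ and the gates linked to it. Fix a constant $c_0$ that is small in terms of $m$. Call $v$ \emph{faulty} if $\bar\epsilon_v>c_0a_v$, and \emph{sound} if neither $v$ nor any of its ancestors is faulty.

We label the sound gates from the top down, following the rules for states. We maintain that on gates have $y_v\ge a_v/4$ and off gates have $y_v\le C\bar\epsilon_v$. There are three cases.

(i) \emph{The gate has an on parent.} Then $h_v'\ge a_v$ by \eqref{eq:ratio}, so $y_v\le\epsilon_v$. This holds even if $v$ is not sound. Label it off.

(ii) \emph{The gate is not a latch and its parents are off.} The parents contribute at most $Cc_0a_v$ to $h_v'$. It has at most two children, each with $y\le(\varrho/\mu+c_0)a_v$. So $y_v\ge a_v-h_v'-\epsilon_v\ge a_v/4$. Label it on.

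(iii) \emph{The gate is an enabled latch $L$.} Its parent, if any, falls under (i). Each guard has $y\le\beta_L'(a_L'-\delta y_L)^++\bar\epsilon_L$. With \eqref{eq:tie}, the inequality $y_L\ge a_L-h_L'-\epsilon_L$ gives
\begin{equation}\label{eq:latch}
y_L\ge\zeta_L+\delta m\beta_L'\min(a_L',\delta y_L)-C\bar\epsilon_L .
\end{equation}
If $\delta y_L\ge a_L'$, then $y_L\ge a_L/4$, and we label $L$ on. Otherwise $(\delta^2m-1)y_L\le C\bar\epsilon_L$, and we label it off.

Extend the labels to a state $j$ by declaring all remaining latches off. A sound off gate has $\|e_v\|\le C(y_v+\epsilon_v)\le C\bar\epsilon_v$. A sound on gate has $\|e_v-a_vw_v\|\le\epsilon_v+h_v'/\mu$, and every gate $v'$ linked to it has $y_{v'}\le C\bar\epsilon_{v'}$. At any other gate, $x$ and $z^j$ differ by at most $2a_v/\mu+\epsilon_v$ in norm. By \eqref{eq:desc},
\[ \sum_{v\text{ not sound}}a_v^2\le2\sum_{v\text{ faulty}}a_v^2\le C\sum_v\epsilon_v^2 . \]
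Summing the squared errors proves the first bound.

For the second, write $z=z^j$ and
\[ V(z)-V(x)=\sum_iu_i(z_i-x_i)-\tfrac12(z-x)^\top B(z-x). \]
If $z_i>0$, the gradient at $z$ vanishes in coordinate $i$, so $u_i=(B(z-x))_i$. If $z_i=0$, then either $u_i=r_i$, or $z_i-x_i=r_i$ and the term is $u_ir_i$. By \eqref{eq:gain} we get $|V(z)-V(x)|\le C(g+\|x-z\|^2)$. It remains to note that $CK^2\eta^2\le\omega/2$ for large $K$.
\end{proof}

\begin{lemma}\label{lem:face}
Let $\mathcal L$ be a set of latches, and let $j$ be the largest state in which all of them are off. If $y_L=0$ for all $L\in\mathcal L$, then $V(x)\le V_j+\omega$.
\end{lemma}
\begin{proof}
Take a maximizer of $V$ under these constraints. All agents except the constrained ports play best responses there. Let $L\in\mathcal L$. By \eqref{eq:err} a follower $v$ of $L$ has $y_v\le a_v/\mu$, so every guard has $y\ge a_L'/2$. The followers therefore have $y=0$, and the guards have $y=\beta_L'a_L'$. Also $e_L=0$, by strict concavity inside the cell. By \eqref{eq:tie} the best response of the port of $L$ is at most $\eta$. So $g\le K\eta^2$, and Lemma~\ref{lem:near} with \eqref{eq:gap} gives the claim.
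\end{proof}

\begin{lemma}\label{lem:unique}
There is a constant $c_1>0$ such that every profile with $\|r\|\le c_1\eta$ is assigned the state $j^*$. Moreover, part 1 of Theorem~\ref{th:lower} holds, and the top latch has $y\ge c$ in the equilibrium.
\end{lemma}
\begin{proof}
Let $j$ be the assigned state, so that $\|x-z^j\|=o(\alpha)$. Let $\epsilon=Cc_1\eta$ bound the right side of \eqref{eq:err}. Blocked cells have $h_v>a_v$, and hence $y_v\le\epsilon$. All pawns have $y\le\beta\eta+\epsilon$.

Consider a path of unblocked dominoes that starts at a root. We claim that each of them has $y\ge W/4$, and that all pawns linked to it have $y\le\epsilon$. The gates linked to such a domino are blocked, and by induction the pawns of its parent have $y\le\epsilon$. Its own pawns and at most two holders remain, so its input is at most $W+2W/m+C\epsilon$. For small $c_1$ this gives $y\ge W/4$. Since $\delta W/4>\eta$, the statement on pawns follows.

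Suppose that $j<j^*$, with lowest zero digit $k$, and let $L$ be the enabled latch of level $k$. The claim applies to $Q_k$, so the holder of $L$ has $y\le\epsilon$. The parent of $L$, if any, is blocked. The derivation of \eqref{eq:latch} now gives the same inequality with $\epsilon$ in place of $\bar\epsilon_L$. For small $c_1$ we have $C\epsilon<\zeta_L$, and as $\delta^2m>1$ this forces $\delta y_L\ge a_L'\ge\alpha$. But $L$ is off in state $j$, so $y_L=o(\alpha)$. Hence $j=j^*$.

Now let $x$ be an equilibrium, so that we may take $\epsilon=0$. In state $j^*$ every off gate is blocked. The unblocked dominoes are the stem of $\mathcal T^1$ and $P_0,\dots,P_{K-1}$, which form a path from the root. All blocked cells, and all pawns linked to this path, have $h_v>a_v$ and $e_v=0$. No two of the remaining cells are linked, so they have $e_v=a_vw_v$ by \eqref{eq:err}. This determines $x$. Its inactive agents are strictly inactive, and $B_S$ is a direct sum of principal submatrices of the $B_v$. So $B_S\succeq\mu I$, and $x$ is stable by Theorem~\ref{th:md}. The top latch is on, and its demand is of constant order.
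\end{proof}

\subsection{The dynamics}\label{sec:dyn}
Let $x(0)$ have $e_v=a_vw_v$ at all pawns and all gates that are on in state $0$, and $e_v=0$ elsewhere. No two active ports are adjacent, so $V(0)\ge V_0$. Blocked cells have $h_v>a_v$. So do the latches, by \eqref{eq:tie}, and the dominoes other than the roots, whose input is at least $2W$. Thus the only agent not playing a best response is the port of the root of $\mathcal T^0$. We set $x(t)=x(0)$ for $t<0$.

For a large integer constant $C_1$ put
\[ R=C_1Kn,\qquad M=24C_1K . \]
For large $K$ we have $M\le K^2$, as assumed above, and $n=O(K^2)$.

\begin{lemma}\label{lem:good}
With probability at least $1-2^{-K}$, the following hold for all $0\le t\le4^K$.
\begin{enumerate}
\item[(G1)] Every agent is selected in steps $t+1,\dots,t+R$.
\item[(G2)] If $y_v=0$ throughout $[t,t+R]$, then $\|e_v(t+R)\|\le\eta/K$. If $h_v=0$ throughout $[t,t+R]$, then $\|e_v(t+R)-a_vw_v\|\le\eta/K$.
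\item[(G3)] If $j<j^*$ and $V(t)>V_j+\omega$, then $V(t+R)\ge V_{j+1}-\omega$.
\item[(G4)] The selections in steps $t+1,\dots,t+4R$ do not contain the ports of a stem, in their order, as a subsequence.
\end{enumerate}
\end{lemma}
\begin{proof}
We bound each failure probability by $2^{CK}e^{-cC_1K}$, with $c,C$ independent of $C_1$. A union bound then finishes the proof. For (G1) the probability is at most $ne^{-R/n}$. For (G4) it is at most $2\binom{4R}{M}n^{-M}\le2^{1-M}$.

For (G2), run two auxiliary copies of the cell from time $t$, with the same selections. In the first the port is frozen at $0$, and we track $\frac12e_v^\top B_ve_v$. In the second the input is $0$, and we track the same form evaluated at $e_v-a_vw_v$. By \eqref{eq:V}, each move lowers the tracked quantity by its gain. By \eqref{eq:err} and \eqref{eq:gain}, the quantity is at most $C$ times the sum of the available gains; for the first copy, apply \eqref{eq:err} with a large input. So its expectation shrinks by a factor $1-c/n$ in each step, from an initial value of at most $Cn$. Markov's inequality gives the required bound. Under each hypothesis of (G2), the true cell coincides with the corresponding copy.

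For (G3), put $A=V-V_j$ and $A'=V_{j+1}-V$. Let $\Psi=A'/A$ while $A'>\omega$, and $\Psi=0$ afterwards. While $A,A'>\omega$, Lemma~\ref{lem:near} gives $g\ge c\min(A,A')$. A move of agent $i$ multiplies $\Psi$ by at most
\[ \Bigl(1+\frac{g_i}{\min(A,A')}\Bigr)^{-1}\le1-\frac12\min\Bigl(1,\frac{g_i}{\min(A,A')}\Bigr). \]
So $\E\Psi$ shrinks by a factor $1-c/n$ in each step. The nonzero values of $\Psi$ lie in $[\omega/n^2,n^2/\omega]$, and Markov's inequality applies again.
\end{proof}

From now on we assume (G1)--(G4), and the argument is deterministic. Let $t_0=0$, and let $t_{j+1}$ be the first time with $V>V_j+\omega$. By (G3), or by $V(0)\ge V_0$ if $j=0$,
\begin{equation}\label{eq:band}
|V(t)-V_j|\le\omega\qquad\text{for }t_j+R\le t<t_{j+1}.
\end{equation}

\paragraph{Step 1: the counter never stalls.} For $t\ge R$ put $\Gamma=V(t)-V(t-R)$. By \eqref{eq:gain}, the last $R$ moves have total length at most $\sqrt{2R\Gamma}$. Every agent $i$ was selected in these steps. Just after her last selection, $u_i=0$ if $x_i(t)>0$, and $u_i\le0$ otherwise. In both cases $u_ir_i\le2R\Gamma$ at time $t$. Hence
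\begin{equation}\label{eq:window}
g(x(t))\le2nR\,\bigl(V(t)-V(t-R)\bigr).
\end{equation}
By Lemmas~\ref{lem:near} and~\ref{lem:unique}, $g\le c_1^2\eta^2/2$ implies $V\ge V_{j^*}-\omega$. Below this value, $V$ therefore gains at least $c\eta^2/(nR)$ in every $R$ steps. With \eqref{eq:band} this gives $t_{j+1}-t_j=O(nR^2K^3)$ for $j<j^*$. By induction, all times used here and below are at most $2^KK^{O(1)}\le4^K$.

\paragraph{Step 2: rules for staying inactive.} Call a cell \emph{quiet} at time $t$ if its port is inactive throughout $[t-R,t]$. A quiet cell has $\|e_v\|\le\eta/K$. If all cells linked to a guard or pawn $v$ are quiet, then $|y_v-\beta_va_v|\le\eta/K$. For $t\ge R$ these statements follow from (G2). For $t<R$ they hold because the cell has not left its initial profile.

It follows that a cell that is quiet at time $t$ is also quiet at time $t+1$ if, at time $t$, one of the following holds.
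\begin{enumerate}
\item[(Q1)] It is a follower of a quiet latch.
\item[(Q2)] It is a latch of level $k$, and its followers and $Q_k$ are quiet.
\item[(Q3)] It is a domino other than a root, and its parent, siblings and children are quiet.
\end{enumerate}
Indeed, up to $O(\eta/K)$, its input is at least $\delta a_L'$ in case (Q1), at least $\delta m\beta_L'a_L'+\delta\eta$ in case (Q2), and at least $2W$ in case (Q3). Each of these exceeds its demand by at least $c\eta$, so the best response of its port is $0$.

We record one consequence:
\begin{equation}\label{eq:timer}
\text{if all dominoes of a timer are quiet at $t$, its crown is quiet throughout $[t,t+4R]$.}
\end{equation}
By (Q3), the proper descendants of a stem domino stay quiet up to and including the first step at which its port becomes active. So before the crown is disturbed, the stem ports must be selected in their order. This is excluded by (G4).

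\paragraph{Step 3: blocked cells become quiet.} Suppose that $j<j^*$ and $t_{j+1}>t_j+4R$. For $t_j+2R\le t<t_{j+1}$, \eqref{eq:band} and \eqref{eq:window} give $g\le4nR\omega=o(\alpha^2)$. By Lemma~\ref{lem:near} and \eqref{eq:gap}, the state assigned to $x(t)$ is $j$, and
\begin{equation}\label{eq:close}
\|x(t)-z^j\|=o(\alpha).
\end{equation}
At these times the port of every cell blocked in state $j$ has best response $0$. By (G1) it is inactive throughout $[t_j+3R,t_{j+1}]$. Thus
\begin{equation}\label{eq:blocked}
\text{every cell blocked in state $j$ is quiet throughout $[t_j+4R,\,t_{j+1}]$.}
\end{equation}

\paragraph{Step 4: no state is skipped.} Let $J=2^{K-1}-1$. We prove the following by induction on $j\le J$.
\begin{quote}
$(\mathrm A_j)$\quad We have $t_{j+1}>t_j+4R$. At time $t_j+4R$, the off latches of state $j$ and the crown of its running timer are quiet.
\end{quote}
At time $0$ all latches, readers and dominoes are quiet. By \eqref{eq:timer} both crowns stay quiet until time $4R$. By (Q1) and (Q2), so do all latches and their followers. Lemma~\ref{lem:face} gives $V(4R)\le V_0+\omega$, which proves $(\mathrm A_0)$.

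Assume $(\mathrm A_j)$ with $j<J$, and let $k<K$ be the lowest zero digit of $j$. Let $\mathcal L$ be the set of latches that are off in state $j$ and not at level $k$. Let $\mathcal Z$ consist of these latches, their followers and, if $k\ge2$, the proper descendants of $P_{k-1}$. Followers of off latches are blocked, and $\mathcal T^1$ is the running timer if $k\ge2$. So all of $\mathcal Z$ is quiet at time $t_j+4R$, by $(\mathrm A_j)$ and \eqref{eq:blocked}. By \eqref{eq:blocked} and \eqref{eq:timer}, the crown of the idle timer is quiet throughout $[t_j+4R,\,t_{j+1}+4R]$.

Every $Q_i$ with $i\ne k$ lies in this crown or in $\mathcal Z$. If $k=1$, all of them lie in the idle timer $\mathcal T^1$. If $k\ge2$, then:
\begin{itemize}
\item $Q_1$ lies in the idle timer $\mathcal T^0$;
\item for $2\le i<k$, the domino $Q_i$ is a follower of $L_{i-1}^0\in\mathcal L$;
\item for $i>k$, it descends from $P_{k-1}$, which is a follower of $L_{k-1}^1\in\mathcal L$.
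\end{itemize}
So as long as $\mathcal Z$ and the idle crown are quiet, one of (Q1)--(Q3) applies to each cell of $\mathcal Z$. Hence $\mathcal Z$ stays quiet until time $t_{j+1}+4R$.

The largest state in which all of $\mathcal L$ is off is $j+1$. To see this, let $j'>j$ be such a state. At the highest digit where $j'$ and $j$ differ, a latch is on in $j'$ and off in $j$, so this digit is $k$. Below level $k$, every latch enabled in state $j+1$ is disabled in state $j$, and so belongs to $\mathcal L$. Going down from level $k-1$, all lower digits of $j'$ must therefore vanish.

Lemma~\ref{lem:face} now gives $t_{j+2}>t_{j+1}+4R$, so \eqref{eq:blocked} holds for $j+1$. An off latch of state $j+1$ is either blocked in that state or belongs to $\mathcal L$. In both cases it is quiet at time $t_{j+1}+4R$. The running timer of state $j+1$ is the idle timer of state $j$. This proves $(\mathrm A_{j+1})$.

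\begin{proof}[Proof of Theorem~\ref{th:lower}]
The graph has bounded degree and $O(K^2)$ agents, and part 1 is contained in Lemma~\ref{lem:unique}. Consider the event of Lemma~\ref{lem:good}. The top latch is quiet in the base case of Step 4 and belongs to $\mathcal L$ in every inductive step. Its port is therefore inactive until time
\[ t_J+4R\ge4R(J+1)\ge2^Kn . \]
This port has activity at least $c$ in $x^*$, which gives the claims on the distance and the active set. While it is inactive, the state assigned to $x(t)$ is not $j^*$. By Lemma~\ref{lem:unique}, $d(x(t))\ge c_1\eta/\sqrt n\ge2^{-CK}$.

Finally, consider the port of $X_1^0$ at the times $t_j+4R$ for $0\le j\le J$. It is active for even $j$ by \eqref{eq:close}, and inactive for odd $j$ by \eqref{eq:blocked}. So it switches at least $J\ge2^{K-2}$ times.
\end{proof}

\end{document}
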